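# What Picky Customers Cost in Memory: The Regret–Memory Trade-off in Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many bits an agent must keep to serve customers who weight $d$ known objectives differently, in an unknown Markov decision process with $S$ states, $A$ actions and horizon $H$. For $d=1$, Q-learning attains $\sqrt K$ regret over $K$ episodes with memory nearly linear in $SA$. We prove that for $d=2$, vanishing average regret already requires $\Omega(S^2A)$ bits, the size of a full model. We then determine the whole trade-off. For fixed $d\ge2$, $A\ge 2$ and $H\ge 3$, the minimax regret of agents with $S\le B\le cS^2$ bits is
$$\widetilde\Theta\Big(\sqrt{SK}+K\,(S/B)^{\frac{d+2}{2d-2}}\Big)\qquad\text{for every }K\ge S .$$
The upper bound holds for adversarial preferences and is polynomial in $A$ and $H$. The lower bound holds for i.i.d. preferences. For preference-free exploration to accuracy $\epsilon$, the optimal memory is $\widetilde\Theta\big(S\min\{S,\epsilon^{-2(d-1)/(d+2)}\}\big)$, and it is attained with $\widetilde O(S/\epsilon^2)$ episodes.

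## 1 Introduction

A learner with one objective can forget most of what it sees. Q-learning stores a few numbers per state, action and step, and still has $\sqrt K$ regret [Jin et al., 2018]. Using less space than a transition model is the usual formal meaning of *model-free* [Strehl et al., 2006].

In multi-objective reinforcement learning (MORL), each customer brings a preference vector that weights the objectives. Wu et al. [2021] showed that one agent can serve an adversarial sequence of customers with $\sqrt K$ regret. Their algorithms store all $S^2A$ transition counts, and in their simulations Q-learning has linear regret. Practical methods, by contrast, often learn a compact preference-conditioned value function [Yang et al., 2019].

Can some cleverer model-free method serve every customer? If not, how much of the environment must be remembered? We answer both questions in the two settings of Wu et al.

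**Setting (i): Online MORL.** A preference is announced before each episode, and the agent competes with the optimal policy for that preference. It carries at most $B$ bits from step to step.

**Contribution (i).** With two objectives, an agent with fewer than $cS^2A$ bits loses a fixed amount in every episode. For every $d\ge2$ we give upper and lower bounds that match in $S$, $K$ and $B$ up to logarithms. In particular, the memory needed for $\widetilde O(\sqrt{SK})$ regret is
$$\widetilde\Theta\big(S\min\{S,(K/S)^{(d-1)/(d+2)}\}\big).$$
The exponent is $0$ for one objective, $1/4$ for two and $2/5$ for three. It tends to $1$, which corresponds to storing every trajectory.

**Setting (ii): Preference-Free Exploration.** The agent explores before seeing any preference. It must then produce an $\epsilon$-optimal policy for every preference from its memory alone.

**Contribution (ii).** The optimal memory per state is $\widetilde\Theta(\min\{S,\epsilon^{-2(d-1)/(d+2)}\})$. It can be achieved with a number of episodes that is optimal in $S$, $A$ and $\epsilon$, up to logarithms.

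The number of objectives is a constant throughout. We do not obtain the optimal powers of $H$, and the dependence of memory on $A$ is tight only at the endpoint $S^2A$.

**Paper Layout.** Section 2 gives definitions and a compression lemma. Sections 3 and 4 treat the two settings. Section 5 discusses related work and Section 6 concludes. The appendices contain the proofs.

## 2 Preliminaries

The MDP has a fixed initial state $x_1$, unknown transitions $P$, and known rewards $\mathbf r_h(x,a)\in[0,1]^d$. Our upper bounds allow $P$ to depend on $h$. Our lower bounds use stationary transitions and rewards.

A preference $w$ lies in the simplex $\mathcal W\subset\mathbb R^d$ and induces the reward $r_w=\langle w,\mathbf r_h(x,a)\rangle$. The corresponding values are $V^\pi_h(x;w)$, $V_h^*(x;w)$ and $Q_h^*(x,a;w)$.

A *row* is a triple $(h,x,a)$. At a given row, $Pf$ is the mean of $f$ at the next state. A sequence $f=(f_h)$ with $f_{H+1}=0$ is a *supersolution* for $w$ if $f_h(x)\ge r_w+Pf_{h+1}$ at every row. By induction, every supersolution dominates $V^*(\cdot\,;w)$.

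**Memory.** A *$B$-bit agent* carries a $B$-bit string from one step to the next. It may read the reward table, the clock, the current state and the current preference, and it may randomize. As usual in streaming, computation between steps is not charged.

**Notation.** Put
$$m=d-1,\qquad \alpha=\frac12+\frac3{2m}=\frac{d+2}{2d-2},\qquad \iota=\log(2HSAK/\delta),$$
where $\delta$ is the failure probability ($\delta=1/K$ online). Constants $C,c>0$ depend only on $d$. We write $a\lesssim b$ if $a\le C(H\iota)^{c_0}b$ for an absolute constant $c_0$.

**Stages.** Following Zhang, Zhou and Ji [2020], we sometimes cut the visits to a row into *stages* of lengths $s_1=H$ and $s_{j+1}=\lfloor(1+1/H)s_j\rfloor$. There are at most $CH\iota$ stages. Suppose visit $k$ carries a number $z^k\ge0$, and let $\bar z^k$ be the average of these numbers over the last completed stage, or $0$ if there is none. Then
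$$\textstyle\sum_k\bar z^k\le(1+1/H)\sum_kz^k. \tag{1}$$

**Sketches.** A *convex family of range $\Lambda$* is a function
$$f(y;w)=\max_{p\in\mathcal C_y}\langle w,p\rangle,$$
where each state $y$ has a nonempty compact set $\mathcal C_y\subset[0,\Lambda]^d$. The optimal values of any MDP at a given step form such a family, with range $H$.

**Lemma 1 (Sketch).** *Fix a convex family $f$ of range $\Lambda$ and an integer $n\le K$. A deterministic procedure reads states $y_1,\dots,y_s$ with $s\le K$, stores at most $C\min\{n,S\}\iota^2$ bits, and represents a distribution $\widetilde P$ such that*
$$\sup_{w\in\mathcal W}\Big|\widetilde Pf(\cdot\,;w)-\frac1s\sum_{j}f(y_j;w)\Big|\le\Lambda\eta,\qquad \eta:=C\iota^2n^{-\alpha}.$$

A random subsample of size $n$ would only give error $n^{-1/2}$. Appendix A proves the lemma.

## 3 Online MORL

**Problem Setups.** Before episode $k$, an adversary who knows $P$ and the history announces $w^k$. The agent then plays a policy $\pi^k$, and
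$$\mathrm{Regret}(K)=\textstyle\sum_{k=1}^K\big(V_1^*(x_1;w^k)-V_1^{\pi^k}(x_1;w^k)\big).$$

**Comparison with Streaming a Fixed Family.** A sketch is accurate only for the family it was built for. An online agent keeps revising its value functions, and cannot revisit discarded data. We therefore write each value function as $R-D$, where the *reference* $R$ is a convex family that rarely changes and the *deficit* $D$ is small. Sketches estimate $PR$, and a small random sample estimates $PD$.

### 3.1 A Memory-Efficient Online Algorithm

Fix $n$, put $\epsilon=n^{-\alpha}$, and assume $SA\le K\epsilon^2$. Set
$$\gamma=\frac{\sqrt\epsilon}{12H}\ \text{ if }d\ge4,\qquad \gamma=\frac{\epsilon\,n^{2/m}}{12H}\ \text{ if }d\le3 .$$
In both cases $\gamma\le1/(12H)$. Incoming preferences are rounded to a $1/K$-net $W\subset\mathcal W$ in $\ell_1$, with $|W|\le(CK)^m$. All estimates are updated between episodes.

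**Warm start.** Run Algorithm 3 of Section 4 with $K_0=\lceil K\epsilon\rceil$. By Proposition 6, it returns convex families $R_h^0$ of range $\Lambda\lesssim1$ and functions $E_h:\mathcal S\to(0,\Lambda]$, with $R^0_{H+1}=E_{H+1}=0$. With high probability, $R^0(\cdot\,;w)$ is a supersolution for every $w$, and
$$R^0-E\le V^*\le R^0,\qquad PE_{h+1}^2\le E_h(x)^2\ \text{ at every row}. \tag{2}$$
Define the radius $\beta_h(x,s)=C\big(E_h(x)\sqrt{\iota/s}+\Lambda\iota/s\big)$.

**Global estimates.** At each row, cut all later visits into *global batches* of lengths $s=1,2,4,\dots$. Sketch the successors in each batch for the family $R^0_{h+1}$, and keep every sketch with its completion time. Put
$$\Phi_h(x,a;w)=r_w+\min\Big\{\Lambda,\ \min_{\text{completed batches}}\big[\widetilde PR^0_{h+1}+\Lambda\eta+C\Lambda\sqrt{\iota/s}\,\big]\Big\}.$$
This quantity never increases over time.

**References.** An *anchor* is a preference $v$ together with a frozen value function $V^v$. There are no anchors when $d\ge4$. The reference $R_h(x;w)$ is the maximum of $\langle w,p\rangle$ over all $p\in[0,H-h+1]^d$ satisfying
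$$\langle w',p\rangle\le R_h^0(x;w')\ \ \forall w'\in\mathcal W,\qquad \langle v,p\rangle\le V_h^v(x)\ \ \forall\text{ anchors }v. \tag{3}$$
A new *period* begins whenever an anchor is added. In each period, each row starts two estimators afresh.

- *Local batches* have lengths $s=1,2,4,\dots$. Each is sketched for $R^0_{h+1}$ and for $R_{h+1}$, giving $\widetilde P'$ and $\widetilde P''$. Using the last completed one, put
$$\Psi_h(x,a;w)=\Phi_h(x,a;w)-\widetilde P'R^0_{h+1}+\widetilde P''R_{h+1}+2\Lambda\eta+\beta_h(x,s).$$
If none is complete, put $\Psi=\Phi$ and $s=1$.
- *Blocks* have lengths $t=\min\{2^j,\lceil n\Lambda/E_h(x)\rceil\}$ for $j=0,1,\dots$. Each successor $y$ is retained independently with probability $E_{h+1}(y)/\Lambda$. Using the last completed block, put
$$\check Pf=\frac1t\sum_{y\text{ retained}}\frac{\Lambda f(y)}{E_{h+1}(y)},\qquad b=\frac{C\Lambda\iota}{\gamma t}.$$
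If none is complete, put $\check P=0$ and $t=1$.

Older local batches and blocks are discarded. Every episode after the warm start feeds all three estimators.

> **Algorithm 1 (Serving a preference $w$).** Set $D_{H+1}=0$. For $h=H,\dots,1$:
> 1. $Q_h(x,a)=\Psi_h(x,a;w)-(1-\gamma)\check PD_{h+1}+b$.
> 2. $V_h(x)$ is $\max_aQ_h(x,a)$ clipped to $[R_h(x;w)-E_h(x),\,R_h(x;w)]$.
> 3. $D_h=R_h(\cdot\,;w)-V_h$.
>
> Play greedily with respect to $Q$.

For $d\ge4$, Algorithm 1 is used in every episode after the warm start. For $d\le3$ the memory is smaller relative to the accuracy, so the reference must be improved near the customers who actually arrive.

**Cells ($d\le3$).** For dyadic $\rho$, the hyperplanes $w_i\in\rho\mathbb Z$ cut $\mathcal W$ into $\rho^{-m}$ intervals or triangles, called *cells* of mesh $\rho$. Start with the largest dyadic mesh $\rho\le n^{-1/m}$, and put $K_1=\lceil\gamma K/n\rceil$ and $K_2=\lceil K/n\rceil$.

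A cell spends its first $dK_1$ customers running Algorithm 2 for each of its $d$ vertices in turn. It serves its next $K_2$ customers by Algorithm 1. It is then replaced by its $2^m$ subcells. At most $8n$ cells are ever created.

> **Algorithm 2 (Learning an anchor $v$).** Start with $G=0$ at every row and with fresh stages. In each of $K_1$ episodes:
> 1. Put $Q^v_h=\Phi_h(\cdot,\cdot\,;v)-G_h$. Let $V_h^v(x)$ be $\max_aQ_h^v(x,a)$ clipped to $[R_h^0(x;v)-E_h(x),\,R_h^0(x;v)]$. Put $Y_h=R_h^0(\cdot\,;v)-V_h^v$.
> 2. Play greedily with respect to $Q^v$. Record $Y_{h+1}(x_{h+1})$ at each visited row.
> 3. When a stage of length $s$ ends, set $G\leftarrow\max\{G,\ \text{stage average}-\beta_h(x,s)\}$.
>
> Freeze the function $V^v$ used in the last episode, by storing that episode's index and its table $G$.

### 3.2 Theoretical Analysis

**Theorem 1 (Upper bound).** *For every $d\ge2$ and all $S,A,H,K,n\ge1$, there is an agent with $B\lesssim SA\min\{n,S\}$ bits such that, against every adaptive adversary,*
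$$\mathbb E[\mathrm{Regret}(K)]\lesssim\sqrt{SAK}+Kn^{-\alpha}.$$

**Theorem 2 (Lower bounds).** *Let $d\ge2$, $A\ge2$, $H\ge3$ and $S\ge C$. In each case below there are a reward table, a prior on transitions and an i.i.d. law of preferences under which every $B$-bit agent has, in every episode, expected regret at least*

- *(a) $c/(SA)^2$, if $B\le cS^2A$;*
- *(b) $cH\min\{1,(S/B)^\alpha\}$, if $B\le cS^2$.*

**Corollary 3 (The trade-off).** *Fix $d\ge2$, $A\ge2$ and $H\ge3$, and let $K\ge S\ge C$. For $S\le B\le cS^2$, the minimax expected regret of $B$-bit agents is*
$$\widetilde\Theta\big(\sqrt{SK}+K(S/B)^\alpha\big).$$
*Once $B$ exceeds $S^2$ by a polylogarithmic factor, it is $\widetilde\Theta(\sqrt{SK})$.*

**Remark 1.** Theorem 2 holds even if the agent is shown $P$ before writing its memory. It therefore applies to every representation, including preference-conditioned networks and libraries of policies.

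**Remark 2.** Balancing the two terms gives the memory threshold in Section 1, provided $K/S$ exceeds a polylogarithm. In particular, Q-learning cannot be repaired for online MORL while keeping its memory.

Appendix B proves Theorem 1. Appendix D proves Theorem 2 and Corollary 3.

## 4 Preference-Free Exploration

**Problem Setups.** The agent knows $\mathbf r$ and explores without receiving preferences. It then maps its memory and any $w$ to a policy $\pi_w$. It is *$(\epsilon,\delta)$-PAC* if, with probability at least $1-\delta$,
$$V_1^*(x_1;w)-V_1^{\pi_w}(x_1;w)\le\epsilon\quad\text{for all }w\in\mathcal W.$$

### 4.1 A Memory-Efficient Exploration Algorithm

We build a sparse model $\bar P$ backward in time. Let $\bar V$ denote its optimal values. When step $t$ is explored, the convex family $\bar V_{t+1}$ is already fixed.

> **Algorithm 3 (Exploration, with parameters $n$ and $K_0$).** For $t=H,\dots,1$, make a fresh run of $K_0$ episodes:
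> 1. Let $N(x,a)$ count the visits at step $t$, and put $G_t=1/(1+N)$. For $h<t$, start with $G_h=1$. Put $U_h(x)=\max_aG_h(x,a)$.
> 2. Play greedily with respect to $G$ through step $t$, and arbitrarily afterward.
> 3. At each visited row with $h<t$, record $U_{h+1}(x_{h+1})$. When a stage of length $s$ ends, set $G_h\leftarrow\min\{G_h,\ (1+1/H)\cdot\text{stage average}+CH\iota/s\}$.
> 4. At each row of step $t$, sketch the successors for $\bar V_{t+1}$. The final sketch is $\bar P_t(\cdot\mid x,a)$. Unvisited rows get an arbitrary point mass.
>
> **Planning.** Given $w$, return a policy $\pi_w$ that is optimal in $\bar P$ from every state and step.

### 4.2 Theoretical Analysis

**Theorem 4 (Upper bound).** *For $\epsilon\le 1$ and suitable $n$ and $K_0$, Algorithm 3 is $(\epsilon,\delta)$-PAC with*
$$K\lesssim SA/\epsilon^2\ \text{ episodes}\qquad\text{and}\qquad B\lesssim SA\min\{S,\epsilon^{-1/\alpha}\}\ \text{ bits}.$$

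**Theorem 5 (Lower bound).** *Let $d,A,H,S$ be as in Theorem 2, and let $\epsilon\le cH$. However long it explores, an $(\epsilon,0.1)$-PAC agent needs*
$$B\ge cS\min\{S,(H/\epsilon)^{1/\alpha}\}.$$
*If $\epsilon\le c/(SA)^2$, it needs $B\ge cS^2A$.*

Order $SA/\epsilon^2$ episodes are necessary even with one objective and unlimited memory [Dann and Brunskill, 2015]. Theorem 4 follows from a stronger statement, which also supplies the warm start.

**Proposition 6 (Certified exploration).** *Let $n,K_0\le K$. Algorithm 3 uses $\lesssim SA\min\{n,S\}$ bits. From its memory one can compute convex families $R_h^0$ of range $\Lambda$ and functions $E_h:\mathcal S\to(0,\Lambda]$, where $H\le\Lambda\lesssim1$. With probability at least $1-\delta$, for every $w$, the function $R^0(\cdot\,;w)$ is a supersolution, (2) holds, $V^{\pi_w}\ge R^0-E$, and*
$$E_1(x_1)\lesssim n^{-\alpha}+\sqrt{SA/K_0}.$$

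**Proof Sketch of Theorem 5.** A state with two actions has a value with one kink, along a hyperplane of preferences. By mixing about $q^m$ such states, we make the advantage of an earlier action a sum of $q^m$ nearly orthogonal ridge functions with hidden signs. This advantage has typical size $q^{-(m+3)/2}$. Choosing the better action for most customers requires $\Omega(q^m)$ bits about the signs, at each of $\Omega(S)$ states. Appendix D gives the proof.

## 5 Related Works

**MORL and Reward-Free Exploration.** Wu et al. [2021] introduced both of our settings, building on the reward-free framework of Jin et al. [2020]. Later work sharpens the number of samples for finite reward classes [Ridel and Cohen, 2026; Chen and Zhang, 2026] and for the simplex under a generative model [Wang, 2026]. These papers do not bound memory.

The direct options are to store $S^2A$ counts, about $SA/\epsilon^2$ transitions, or about $\epsilon^{-(d-1)/2}$ policies. Theorem 4 has a smaller power of $1/\epsilon$ than the second option for all $d$, and than the third for $d\ge3$. We know of no published memory lower bound for either setting.

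**Necessity of Models.** Sun et al. [2019] separate model-based from model-free learning under function approximation. Richens et al. [2025] extract a model from any agent that achieves a rich class of multi-step goals. Harwood et al. [2026] quantify the information about the environment in one optimal policy. Theorem 2(a) needs only two additive objectives and three steps, and part (b) gives the exact exponent for approximate play.

**Zonoids and Sketches.** The exponent $\alpha$ first arose in approximating zonoids by zonotopes [Bourgain et al., 1989; Matoušek, 1996; Siegel, 2023]. That is the case of Lemma 1 in which each $\mathcal C_y$ is a segment. The closest work is Li et al. [2023], who prove matching bit bounds for sketching $w\mapsto\|Mw\|_1$ in fixed dimension.

Our problem differs in three ways. Bellman backups produce general convex sets, the agent outputs actions rather than values, and the family to be sketched is itself being learned. Lemma 1 follows the halving scheme of Matoušek and Siegel, using the parametrization of Minty [1962], as in the convex approximation of Dudley [1974]. Our hard instance draws on the ridge-function packings of Siegel and Xu [2024].

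**Algorithmic Tools.** Monotone estimates and reference functions come from Sidford et al. [2018] and Zhang, Zhou and Ji [2020]. Convex upper bounds built from solved preferences appear in Roijers et al. [2015]. Lemma B.3 adapts the union bound over profiles of Zhang, Chen, Lee and Du [2024].

## 6 Conclusion

A second objective rules out model-free learning with vanishing regret. For each fixed number of objectives, the single exponent $(d+2)/(2d-2)$ governs how accuracy improves with memory, both online and after exploration. The sharp dependence on $A$, $H$ and growing $d$ remains open.

## A Proof of Lemma 1

**Partial coloring** [Lovett and Meka, 2015]. *Let $a_j\in\mathbb R^N$ and $c_j\ge0$ be finitely many vectors and thresholds with $\sum_je^{-c_j^2/16}\le N/16$. Then some $\chi\in[-1,1]^N$ has at least $N/2$ coordinates in $\{\pm1\}$ and satisfies $|\langle\chi,a_j\rangle|\le c_j\|a_j\|_2$ for all $j$.*

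Their theorem gives coordinates arbitrarily close to $\pm1$. A limit point gives this form.

**Lemma A.1.** *Let $f$ be a convex family of range $1$. For every distribution $\mu$ on states, there is a distribution $\mu'$ with at most $n$ atoms such that*
$$\sup_w|\mu f-\mu'f|\le Cn^{-\alpha}\sqrt{\log 2n}.$$

*Proof.* We may assume $n\ge C$. Each $f(y;\cdot)$ is $1$-Lipschitz in $\ell_1$ and $\alpha\le2$, so it suffices to treat an $n^{-2}$-net $\mathcal N$ of size at most $(Cn^2)^m$.

Suppose $\mu$ has $N>n$ atoms. Let $I$ be the set of its $\lceil N/2\rceil$ lightest atoms, each of which has mass at most $2/N$. Choose a maximizer $p_y(w)\in\mathcal C_y$ for every $y$ and $w$. Let $z(w)$ be the orthogonal projection of
$$w+\textstyle\sum_{y\in I}\mu_yp_y(w)$$
onto $\mathbf 1^\perp$.

The image of $z$ lies in an $m$-dimensional ball of radius $C$. So we can partition $\mathcal N$ into at most $N/(128d)$ classes, on each of which $z$ has diameter at most $\rho=CN^{-1/m}$. Pick a representative of each class.

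Let $w$ have representative $w'$, and put $g_y(w)=f(y;w)-\langle w,p_y(w')\rangle$. Optimality of the two maximizers gives
$$0\le g_y(w)\le\langle w-w',\,p_y(w)-p_y(w')\rangle .$$
Since $w-w'\perp\mathbf 1$,
$$\|w-w'\|_2^2+\textstyle\sum_{y\in I}\mu_yg_y(w)\le\langle w-w',z(w)-z(w')\rangle\le\rho\|w-w'\|_2 .$$
Hence $\|w-w'\|_2\le\rho$, $\sum_I\mu_yg_y\le\rho^2$ and $g_y\le\sqrt d\rho$. It follows that
$$\textstyle\sum_{y\in I}(\mu_yg_y(w))^2\le2\sqrt d\,\rho^3/N\le CN^{-2\alpha}.$$

Apply partial coloring in $\mathbb R^I$ with these thresholds:

- $0$ for $(\mu_y)_y$, and for each coordinate of $(\mu_yp_y(w'))_y$ at each representative $w'$;
- $4\sqrt{\log(64|\mathcal N|)}$ for $(\mu_yg_y(w))_y$ at each $w\in\mathcal N$.

Each group contributes at most $N/64$ to the required sum, so the total is at most $|I|/16$. After negating $\chi$ if necessary, at least $N/8$ coordinates equal $-1$.

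Replace $\mu_y$ by $\mu_y(1+\chi_y)$ on $I$. The result is a distribution with at most $7N/8$ atoms. At each $w\in\mathcal N$, the mean of $f$ changes by
$$\big|\textstyle\sum_I\chi_y\mu_yg_y(w)\big|\le CN^{-\alpha}\sqrt{\log 2n}.$$
Repeat until at most $n$ atoms remain. The errors are dominated by a geometric series. ∎

*Proof of Lemma 1.* Rounding the weights in Lemma A.1 to multiples of $n^{-3}$ adds error at most $2n^{-2}$. Each compressed distribution then takes $C\min\{n,S\}\iota$ bits.

Now use standard merge-and-reduce. Each arriving state is a level-$0$ distribution. Whenever two distributions have the same level, average them, compress the average by a fixed rule, and raise its level by one. There are at most $1+\log_2K$ levels, and each adds one compression error. Output the mixture of the stored distributions, weighted by their sample counts. ∎

## B Proof of Theorem 1

**Notations.** Here and in Appendix C, running sums and the tables $G$ are stored to precision $K^{-3}$. The $\iota/s$ terms in the confidence radii absorb this rounding, so we do not display it.

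If $K<SA$, the bound is trivial. Otherwise replace $n$ by $\min\{n,\lfloor(K/SA)^{1/(2\alpha)}\rfloor\}$. Then $n\le K$ and $SA\le K\epsilon^2$, and it suffices to prove regret $\lesssim K\epsilon$.

If $d\le3$ and $n>S$, add zero objectives and use the case $d=4$ of the theorem with $n=K$. So we may assume $n\le S$ when $d\le3$.

The warm start, its possible failure, and the rounding of preferences cost $\lesssim K\epsilon$ in total. Condition on a successful warm start. Then $E_1(x_1)\lesssim\sqrt\epsilon$. By (2), whatever the agent does,
$$\mathbb E\textstyle\sum_{k,h}E_h(x_h^k)^2\lesssim K\epsilon,\qquad \mathbb E\sum_{k,h}E_h(x_h^k)\lesssim K\sqrt\epsilon. \tag{4}$$

Let $T=1$ if $d\ge4$, and $T=24n+1$ otherwise. This bounds the number of periods and the number of runs of Algorithm 2. We have
$$T/\gamma\lesssim1/\epsilon,\qquad 1/(\gamma n)\lesssim\sqrt\epsilon. \tag{5}$$
For $d\ge4$ this follows from $1/n\le\epsilon$. For $d=3$, use $(\epsilon,12H\gamma)=(n^{-5/4},n^{-1/4})$. For $d=2$, use $(\epsilon,12H\gamma)=(n^{-2},1)$. In particular, $TSA/\gamma\lesssim K\epsilon$.

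Write $D^*=R-V^*$ and $\mathrm{gap}_h=V_h^*-Q_h^*$. The regret of a policy equals the expected sum of its gaps.

### B.1 Good Events and Useful Lemmas

We require the following of every batch, stage and block.

- **(G1)** For a global batch and all $w\in\mathcal W$: $|(\widetilde P-P)R^0_{h+1}|\le\Lambda\eta+C\Lambda\sqrt{\iota/s}$.
- **(G2)** For a stage of Algorithm 2: the average of $Y^k_{h+1}(x^k_{h+1})-PY^k_{h+1}$ is at most $\beta_h(x,s)$ in absolute value.
- **(G3)** For a local batch and all $w\in W$: the empirical mean of $R^0_{h+1}-R_{h+1}$ is within $\beta_h(x,s)$ of its true mean.
- **(G4)** For a block and all $w\in W$: $|(\check P-P)D^*_{h+1}|\le\gamma PD^*_{h+1}+b$. Also, the block never holds more than $C(n+\iota)$ retained states.

**Lemma B.1 (Supersolutions).** *Before the first failure, each $V^v$ is a supersolution for $v$, and $R(\cdot\,;w)$ is a supersolution for every $w$. Hence $R^0-E\le V^*\le R\le R^0$.*

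*Proof.* Over time $\Phi$ decreases and $G$ increases, so $Y$ increases. By (G2), $G_h\le PY_{h+1}$ for the current $Y$. With (G1), this gives $Q^v_h\ge r_v+PV^v_{h+1}$. Also $R_h^0\ge r_v+PR^0_{h+1}\ge r_v+PV^v_{h+1}$. So the clipped function $V^v$ is a supersolution.

For $R$, use backward induction. Fix a row and $w$, and let $p_y$ attain $R_{h+1}(y;w)$. The vector $p=\mathbf r_h(x,a)+\sum_yP(y)p_y$ lies in $[0,H-h+1]^d$. It satisfies (3), because $R^0$ and the anchors are supersolutions. Thus $R_h(x;w)\ge\langle w,p\rangle=r_w+PR_{h+1}$. ∎

The probability of any failure is at most $1/K$, by a union bound over the following estimates.

- (G1) follows from Lemma 1, Hoeffding's inequality on $W$, and Lipschitz continuity in $w$.
- (G2) follows from Freedman's inequality, using $0\le Y\le E$ and (2).
- For (G3) and (G4), condition on the start of a period with no earlier failure. Then $R$ is fixed, and both $R^0-R$ and $D^*$ lie in $[0,E]$. Bernstein's inequality gives (G3).
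- For $0\le f\le E_{h+1}$, $\check Pf$ averages $t$ i.i.d. variables in $[0,\Lambda]$ with mean $Pf$ and variance at most $\Lambda Pf$. A block retains at most $n+1$ states in expectation. Bernstein's inequality gives both parts of (G4).

If a block overflows or (3) is infeasible, the agent stops learning and acts arbitrarily.

Each row stores $O(\iota)$ sketches and two block histograms. When $d\le3$, it also stores $O(n)$ table entries and counters, and the cell tree has $O(n)$ nodes. This proves the memory bound.

From now on, sums run over the episodes after the warm start that begin before the first failure. Membership in this set is determined when an episode starts. The remaining episodes contribute at most $H$ to the expected regret. Row quantities in a sum are evaluated at the visited row.

**Lemma B.2 (Total widths).** *Put $\phi=\sup_{w\in\mathcal W}(\Phi-r_w-PR^0_{h+1})$ and $\psi=\max_{w\in W}(\Psi-r_w-PR_{h+1})$. The sums of $\phi$, $\psi$ and $b$, and the sum of the radii $\beta$ of the last completed stages in Algorithm 2, all have expectation $\lesssim K\epsilon$. The number $J$ of completed batches and blocks satisfies $\mathbb EJ\lesssim\gamma K\epsilon$.*

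*Proof.* By (G1), a row with $j$ earlier visits has $\phi\lesssim\epsilon+(1+j)^{-1/2}$. So $\sum\phi\lesssim K\epsilon+\sqrt{SAK}\lesssim K\epsilon$.

A local batch, stage or block of length $s$ remains the last completed one for at most $2s$ visits. There are $\lesssim TSA$ local batches and stages, and $\lesssim TSA$ visits at which none is complete. Hence $\sum1/s\lesssim TSA$ in both cases. By Cauchy–Schwarz and (4),
$$\mathbb E\textstyle\sum\beta\lesssim\sqrt{K\epsilon\cdot TSA}+TSA\lesssim K\epsilon.$$
By (G1), (G3) and Lemma 1,
$$0\le\Psi-r_w-PR_{h+1}\le\phi+4\Lambda\eta+2\beta. \tag{6}$$
This bounds the sum of $\psi$.

There are $\lesssim TSA$ blocks shorter than their cap. The number of completed blocks at the cap is at most $\sum_{k,h}E_h(x_h^k)/(n\Lambda)$. By (4) and (5),
$$\mathbb EJ\lesssim TSA+K\sqrt\epsilon/n\lesssim\gamma K\epsilon.$$
Finally, $\sum b\lesssim(J+TSA)/\gamma$. ∎

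In Algorithm 1, put $\Delta_h=V_h-V_h^*=D^*_h-D_h$. We claim that $0\le\Delta_h\le E_h$. Suppose $D_{h+1}\le D^*_{h+1}$. Then (G4) gives $(1-\gamma)\check PD_{h+1}\le PD^*_{h+1}+b$, so $Q_h\ge Q^*_h$ by (6). Since $R_h-E_h\le V^*_h\le R_h$, we get
$$V_h^*\le V_h\le\min\{R_h,\max_aQ_h\}.$$
This proves the claim by induction.

The function $\Delta_{h+1}$ depends on the block to which it is applied, because the block influences later visits. The next lemma controls this dependence.

**Lemma B.3 (Reuse of samples).** *Put $z=[\check P\Delta_{h+1}-(1+1/H)P\Delta_{h+1}]_+$. Over the episodes of Algorithm 1, $\mathbb E\sum z\lesssim K\epsilon$.*

*Proof.* Condition on the start of a period with no earlier failure. Give each row an independent infinite i.i.d. list of successors and retention coins, read in order as the row is visited. Each batch and block occupies a predetermined segment of its row's list. A global batch may also contain data from before the period, which are now fixed.

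A *schedule* $\sigma$ is a sequence of completion events, each specifying an episode, a row, and one of the three estimators. There are at most $(3KHSA)^j$ schedules of length $j$.

Fix $\sigma$. For each episode index and each $w\in W$, compute $\Delta_{h+1}$ as though the completions followed $\sigma$, and clip it to $[0,E_{h+1}]$. This gives a set $\mathcal L_{h+1}$ of at most $K|W|$ functions. The set depends only on the lists at steps after $h$.

For each block in $\sigma$, at step $h$ and of length $t$, put
$$Z=\max_{f\in\mathcal L_{h+1}}t\,\big[\check Pf-(1+1/H)Pf\big]_+ .$$
Let $\lambda=1/(H\Lambda)$. For $X\in[0,\Lambda]$, the inequality $e^u\le1+u+u^2$ on $[0,1]$ gives
$$\mathbb Ee^{\lambda X}\le e^{\lambda(1+1/H)\mathbb EX}.$$
Thus, given the lists after step $h$, the variables $Z$ at step $h$ are independent and satisfy $\mathbb Ee^{\lambda Z}\le1+K|W|$. Integrating out steps $1,2,\dots,H$ in that order gives
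$$\mathbb E\exp\big(\lambda\textstyle\sum Z\big)\le(1+K|W|)^{|\sigma|}.$$
By Markov's inequality and a union bound, with probability at least $1-K^{-2}$, every schedule satisfies $\lambda\sum Z\le C\iota|\sigma|$.

Apply this to the realized schedule. Each block is used for at most $2t$ visits, so $\sum z\le2\sum Z\lesssim|\sigma|$ within the period. There are at most $K$ periods, and always $z\le\Lambda$. Hence $\mathbb E\sum z\lesssim\mathbb EJ+1\lesssim K\epsilon$. ∎

### B.2 Regret of Algorithm 1

At a visited row, $V_h\le Q_h$ and $D_{h+1}=D^*_{h+1}-\Delta_{h+1}$. By (G4),
$$\begin{aligned}
\Delta_h+\mathrm{gap}_h\le Q_h-Q_h^*&\le\psi+PD^*_{h+1}-(1-\gamma)\check PD^*_{h+1}+\check P\Delta_{h+1}+b\\
&\le(1+1/H)P\Delta_{h+1}+\psi+2b+z+2\gamma PD^*_{h+1}.
\end{aligned} \tag{7}$$
Let $\mathrm{reg}_k$ be the regret of the episode, and let $\mathbb E_k$ denote expectation given its start and its preference. Since $R$ is a supersolution, $PD^*_{h+1}\le D^*_h+\mathrm{gap}_h$. Therefore
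$$\mathbb E_kPD^*_{h+1}\le D^*_1(x_1;w^k)+\mathrm{reg}_k .$$

Multiply (7) by $(1+1/H)^{h-1}\in[1,3]$, take $\mathbb E_k$, and sum over $h$. The $\Delta$ terms telescope. The coefficient of $\mathrm{reg}_k$ on the right is at most $6\gamma H\le1/2$, so
$$\mathrm{reg}_k\le6\,\mathbb E_k\textstyle\sum_h(\psi+2b+z)+12\gamma H\,D_1^*(x_1;w^k).$$
By Lemmas B.2 and B.3, over the episodes of Algorithm 1,
$$\mathbb E\textstyle\sum_k\mathrm{reg}_k\lesssim K\epsilon+\gamma\,\mathbb E\sum_kD_1^*(x_1;w^k). \tag{8}$$
If $d\ge4$, then $D^*_1\le E_1(x_1)\lesssim\sqrt\epsilon$ and $\gamma\le\sqrt\epsilon$, so the proof is complete.

### B.3 Two and Three Objectives

**Lemma B.4 (Anchors).** *In an episode $k$ of Algorithm 2 with vertex $v$, put $\Delta^k=V^v-V^*(\cdot\,;v)$, and let $\mathrm{reg}_k(v)$ be the policy's regret for $v$. Over all such episodes,*
$$\mathbb E\textstyle\sum_k\big(\Delta_1^k(x_1)+\mathrm{reg}_k(v)\big)\lesssim K\epsilon.$$

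*Proof.* By Lemma B.1 and its proof, $\Delta^k\ge0$ and $Q^v\ge Q^*$. So $V^v\le\max_aQ^v$, and at a visited row
$$\Delta_h^k+\mathrm{gap}_h\le Q_h^v-Q_h^*\le\phi+P(R^0_{h+1}-V^*_{h+1})-G_h .$$
During the row's first stage this is at most $\phi+\Lambda$, and there are $\lesssim TSA$ such visits in total. Afterward, (G2) and the update rule bound it by $\phi+2\beta$ plus the average of $P\Delta^j_{h+1}$ over the episodes $j$ of the last completed stage.

Sum over episodes using (1). Then take expectations, which replaces $P\Delta_{h+1}^k$ by $\Delta^k_{h+1}(x^k_{h+1})$. With $a_h=\mathbb E\sum_k\Delta^k_h(x_h^k)$, Lemma B.2 gives
$$a_h+\mathbb E\textstyle\sum_k\mathrm{gap}_h-(1+1/H)a_{h+1}\lesssim K\epsilon.$$
Multiply by $(1+1/H)^{h-1}$ and sum over $h$. ∎

Identify a preference with its first $m$ coordinates, and put $F=V_1^*(x_1;\cdot)$. This is a maximum of the affine functions $V_1^\pi(x_1;\cdot)$, whose partial derivatives lie in $[-H,H]$. The same formula extends $F$ to $\mathbb R^m$.

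For a cell $\mathfrak c$ of mesh $\rho$, choose a vertex $o$ and put
$$\Gamma_{\mathfrak c}=\textstyle\sum_{i=1}^m\big[F(o+4\rho\mathbf e_i)+F(o-4\rho\mathbf e_i)-2F(o)\big].$$
Let $\ell$ be an affine minorant of $F$ that touches it at $o$. By convexity,
$$0\le F-\ell\le\Gamma_{\mathfrak c}\quad\text{on the $\ell_1$-ball of radius $4\rho$ about }o. \tag{9}$$
This ball contains $v$, $w$ and $2v-w$ for all $v,w\in\mathfrak c$.

Along a lattice line, these second differences form four telescoping sums, with total at most $32H\rho$. At most $C\rho^{1-m}$ such lines meet $\mathcal W$, and each vertex belongs to at most six cells. So the cells of mesh $\rho$ have $\sum\Gamma_{\mathfrak c}\le CH\rho^{2-m}$.

For $m=1$, sum this bound over dyadic $\rho\le1/n$. For $m=2$, sum it over $\rho\ge1/K$, and use $\Gamma_{\mathfrak c}\le16H/K$ for the at most $8n$ smaller cells. In both cases, over all cells created,
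$$K_1\textstyle\sum_{\mathfrak c}\Gamma_{\mathfrak c}\lesssim(\gamma K/n+1)\,n^{1-2/m}\lesssim K\epsilon. \tag{10}$$

*Episodes of Algorithm 2.* Suppose the customer is $w\in\mathfrak c$ and the agent plays $\pi$ for the vertex $v$. The function $L=F-V_1^\pi(x_1;\cdot)$ is nonnegative and differs from $F$ by an affine function. By (9),
$$L(w)\le L(w)+L(2v-w)\le2L(v)+2\Gamma_{\mathfrak c}.$$
Each cell has at most $dK_1$ such episodes. Lemma B.4 and (10) bound their total expected regret by $\lesssim K\epsilon$.

*Episodes of Algorithm 1.* Here every vertex $v$ of the customer's cell is an anchor. Put $\Delta_v=V^v_1(x_1)-F(v)$. Convexity of $R$, together with (3) and (9), gives
$$D_1^*(x_1;w)\le\Gamma_{\mathfrak c}+\textstyle\sum_{v}\Delta_v .$$
Since $V^v$ decreases during its run, $K_1\Delta_v\le\sum_k\Delta_1^k(x_1)$, where the sum is over that run. Each cell has at most $K_2$ episodes of Algorithm 1, and $\gamma K_2\le2K_1$. So Lemma B.4 and (10) bound the last term of (8) by $\lesssim K\epsilon$. This proves Theorem 1. ∎

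## C Proof of Proposition 6 and Theorem 4

Let $U^{(t)}$ be the table $U$ at the end of run $t$. The agent keeps these $H$ tables. Together with Lemma 1, this gives the stated memory.

**Lemma C.1 (Coverage).** *With probability at least $1-\delta/2$, for every $t$,*
$$PU^{(t)}_{h+1}\le U_h^{(t)}(x)\ \text{ at every row with }h<t,\qquad U^{(t)}_1(x_1)\lesssim SA/K_0.$$

*Proof.* For $X\in[0,1]$, the inequality $e^{-u}\le1-u+u^2/2$ gives
$$\mathbb Ee^{-X/H}\le\exp\big(-(1-\tfrac1{2H})\mathbb EX/H\big).$$
Apply this conditionally to the values recorded in a stage, and take a union bound over runs, rows and stages. With the stated probability, every completed stage satisfies
$$\textstyle\sum_kPU^k_{h+1}\le(1+1/H)\sum_kU^k_{h+1}(x^k_{h+1})+CH\iota.$$
The tables only decrease. So every value ever assigned to $G_h$, including the initial value $1$, is at least $PU^{(t)}_{h+1}$. This proves the first claim.

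Put $\Sigma_h=\sum_kU^k_h(x_h^k)$, which by greedy play equals $\sum_kG_h^k(x_h^k,a_h^k)$. Then $\Sigma_t\le SA(1+\log K_0)$. For $h<t$, first stages contribute at most $HSA$, and the bonus from each completed stage contributes at most $CH\iota$. By (1),
$$\Sigma_h\le(1+1/H)^2\Sigma_{h+1}+CH^2SA\iota^2.$$
Therefore $K_0U_1^{(t)}(x_1)\le\Sigma_1\lesssim SA$. ∎

*Proof of Proposition 6.* The family $\bar V_{h+1}$ is fixed before run $h$. Apply Hoeffding's inequality with a union bound over rows, sample counts and a $1/K$-net of preferences. Together with Lemma 1, this shows that with probability at least $1-\delta/2$, at every row and for every $w$,
$$|(\bar P-P)\bar V_{h+1}|\le H\eta+CH\sqrt{\iota/(1+N(x,a))}\le H\eta+CH\sqrt{\iota\,U_h^{(h)}(x)}.$$
Using the same constant, define
$$E_h(x)=2\sum_{t\ge h}\Big(H\eta+CH\sqrt{\iota\,U_h^{(t)}(x)}\Big),\qquad R^0=\bar V+E/2.$$
Preferences sum to one, so adding $E_h(x)/2$ only translates the set $\mathcal C_x$ along $\mathbf 1$. Thus $R^0_h$ is a convex family of range $\Lambda=H+2H^2(\eta+C\sqrt\iota)$, and $E\le\Lambda$.

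By Minkowski's inequality and Lemma C.1,
$$|(\bar P-P)\bar V_{h+1}|+\tfrac12(PE_{h+1}^2)^{1/2}\le\tfrac12E_h(x).$$
This gives the second part of (2). It also shows that $\bar V+E/2$ is a supersolution. At the action of $\pi_w$, it gives
$$r_w+P(\bar V_{h+1}-E_{h+1}/2)\ge\bar V_h-E_h/2.$$
By induction, $R^0-E\le V^{\pi_w}\le V^*\le R^0$. Lemma C.1 gives the bound on $E_1(x_1)$. ∎

*Proof of Theorem 4.* The planning error is at most $E_1(x_1)$. Take $n$ and $K_0$ to be $\epsilon^{-1/\alpha}$ and $SA/\epsilon^2$ respectively, each multiplied by the same sufficiently large polynomial in $H$ and $\log(2SA/(\epsilon\delta))$. Since $1/\alpha\le2$, we have $n\le K=HK_0$. ∎

## D Proof of Theorems 2 and 5 and Corollary 3

**Setup.** Transitions depend on a uniformly random sign vector $\xi$, and rewards do not. Every action at $x_1$ leads to a uniformly random *decision state* $x$. Unspecified rewards are zero, spare actions duplicate existing ones, and spare states are unreachable. There is an absorbing sink with zero reward.

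We allow the agent a free random tape $\omega$, independent of $\xi$. Online, consider its memory at the start of any episode, and let $\mathcal E$ be the sure event. For exploration, consider its final memory, and let $\mathcal E$ be the PAC success event. In both cases $\Pr(\mathcal E)\ge0.9$.

Let $M$ consist of the memory and $\mathbf 1_{\mathcal E}$, and put $\bar\xi=\mathbb E[\xi\mid M,\omega]$. Pinsker's inequality and independence of the signs give
$$\mathbb E\|\bar\xi\|_2^2\le2\textstyle\sum_iI(\xi_i;M,\omega)\le2I(\xi;M,\omega)\le2(B+1). \tag{11}$$

Draw a fresh preference $w$. The law of the action at $x$ is a function of $(M,\omega,w,x)$. We bound $\mathbb E[\mathbf 1_{\mathcal E}\,\mathrm{gap}_2]$ from below. This quantity is at most the episode's expected regret online, and at most $\epsilon$ for a PAC agent. So each bound proves the corresponding parts of both theorems.

### D.1 Two Objectives Require a Full Model

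Write $w=(u,1-u,0,\dots,0)$. Every affine map from $[0,1]$ to $[0,1]$ is then a valid reward. Put $p=\lfloor A/2\rfloor$ and $q=\lfloor S/3\rfloor$, and let
$$u_{i,j}=\frac{i+j/q}{p}\qquad(0\le i<p,\ 0\le j\le q).$$

*Terminal states.* There are terminal states $j=0,\dots,q$, each leading to the sink. The rewards of the actions at $j$ are the at most $p+1\le A$ affine pieces of
$$f_j(u)=\frac1p\sum_i\max\{u,u_{i,j}\}.$$
So the value of $j$ is $f_j$. For $0<j,j'<q$ and every $i$,
$$(f_{j-1}-2f_j+f_{j+1})(u_{i,j'})=\frac{\mathbf 1\{j=j'\}}{p^2q}. \tag{12}$$

*Decision states.* There are $q$ decision states, each with actions $(i,\pm)$. Put $c_i=(i+\frac12)/p$. Action $(i,\pm)$ pays $(1+2c_iu-c_i^2)/2$. Its successor has law
$$\mathrm{Unif}\{0,\dots,q\}\pm\frac1{4(q+1)}\sum_{j=1}^{q-1}\xi_{x,i,j}\,(\mathbf e_{j-1}-2\mathbf e_j+\mathbf e_{j+1}),$$
which is a probability vector.

Draw $u=u_{i,j}$ uniformly, with $0<j<q$. By (12), action $(i',\pm)$ has continuation value equal to a common baseline plus $\pm\kappa\xi_{x,i',j}$, where $\kappa=1/(4p^2q(q+1))$. If $i'\ne i$, its immediate reward is lower than that of $(i,\pm)$ by
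$$\tfrac12\big[(u-c_{i'})^2-(u-c_i)^2\big]\ge\frac1{p^2q}\ge2\kappa.$$
So every action other than $(i,\xi_{x,i,j})$ has gap at least $2\kappa$.

If $s$ is the sign of the chosen action, then $\mathrm{gap}_2\ge\kappa(1-s\,\xi_{x,i,j})$. By (11), when $B\le cS^2A$,
$$\mathbb E[\mathbf 1_{\mathcal E}\,s\,\xi_{x,i,j}]\le\mathbb E|\bar\xi_{x,i,j}|\le\sqrt{\frac{2(B+1)}{pq(q-1)}}\le\frac12 .$$
Hence $\mathbb E[\mathbf 1_{\mathcal E}\,\mathrm{gap}_2]\ge0.4\kappa\ge c/(SA)^2$. ∎

### D.2 The Sharp Exponent

Let $q\ge m+2$. Draw $u$ uniformly from $[0,1]^m$, and set $w_i=u_i/m$ for $i\le m$. For $\theta=(\theta_2,\dots,\theta_m)\in\{0,\dots,q-1\}^{m-1}$, put
$$\ell_\theta(u)=u_1+\frac1q\sum_{i\ge2}\theta_iu_i\in[0,m].$$
Let $\tau(z)=(1-q\,\mathrm{dist}(z,\mathbb Z))_+$ be the periodic tent function. For $a\in\mathbb R^{q^m}$, define
$$\varphi(z)=\sum_{j=0}^m(-1)^j\binom mj\tau(z-j/q),\qquad g_a(u)=\sum_\theta\sum_{t=0}^{q-1}a_{\theta,t}\,\varphi(\ell_\theta(u)-t/q).$$

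**Lemma D.1.** *For every $u$, $\sum_{\theta,t}\varphi(\ell_\theta(u)-t/q)^2\ge q^{m-1}/2$. For every $a$, $\mathbb E_ug_a(u)^2\le C\|a\|_2^2/q$.*

*Proof.* For $s\in[0,1)$, we have $\varphi((s-1)/q)=s$ and $|\varphi((m+s)/q)|=1-s$. These two arguments are distinct modulo $1$. So each $\theta$ contributes at least $s^2+(1-s)^2\ge1/2$, where $s$ is the fractional part of $q\ell_\theta(u)$.

For the second claim, the Fourier coefficients of $\varphi$ satisfy $\hat\varphi(0)=0$ and, for $k\ne0$,
$$|\hat\varphi(k)|\le q^{-1}\,|2\sin(\pi k/q)|^m\min\{1,(q/k)^2\}.$$
Put $\tilde a_\theta(k)=\sum_ta_{\theta,t}e^{-2\pi\mathrm ikt/q}$ and $u'=(u_2,\dots,u_m)$. Parseval's identity in $u_1$ gives
$$\mathbb E_ug_a^2=\sum_{k\ne0}|\hat\varphi(k)|^2\int_{[0,1]^{m-1}}\Big|\sum_\theta\tilde a_\theta(k)e^{2\pi\mathrm ik\langle\theta,u'\rangle/q}\Big|^2du'.$$
Enlarge the cube until its side is a multiple of $q/|k|$ lying in $[1,1+q/|k|]$. The exponentials are orthogonal on this larger cube. So the integral is at most $(1+q/|k|)^{m-1}\sum_\theta|\tilde a_\theta(k)|^2$.

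Since $(1+q/|k|)\,|\sin(\pi k/q)|\le1+\pi$,
$$\mathbb E_ug_a^2\le\frac C{q^2}\sum_{k\ne0}\min\{1,(q/k)^4\}\sum_\theta|\tilde a_\theta(k)|^2 .$$
Over any $q$ consecutive values of $k$, the inner sums add up to $q\|a\|_2^2$. The claim follows. ∎

*Terminal states.* For each $\theta$ and $0\le j\le mq$, create an absorbing state with the two reward vectors
$$(1,\theta_2/q,\dots,\theta_m/q,0)\qquad\text{and}\qquad\tfrac j{mq}\mathbf 1.$$
Its best reward per step is $f_{\theta,j}(u)=\max\{\ell_\theta(u),j/q\}/m$.

Let $a$ be a sign vector. The function $z\mapsto\sum_ta_{\theta,t}\varphi(z-t/q)$ is bounded by $2^m$ and is piecewise linear with knots at the points $j/q$. Its slopes are at most $Cq$ in absolute value.

On $[0,m]$, this function is therefore a linear combination of the functions $\max\{z,j/q\}$, with coefficients of total absolute value at most $Cq^2$. Indeed, the initial slope and the slope changes give the coefficients for $j<mq$, and $j=mq$ supplies the constant. Summing over $\theta$,
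$$g_a=L\sum_{\theta,j}(\nu_a^+-\nu_a^-)(\theta,j)\,f_{\theta,j},\qquad L=Cq^{m+1},$$
for sub-probability vectors $\nu_a^\pm$.

*Decision states.* There are $\lfloor S/2\rfloor$ decision states, each with its own signs $\xi_x\in\{\pm1\}^{q^m}$. Action $\pm$ moves according to $\nu^\pm_{\xi_x}$, with the remaining mass sent to the sink. If $s$ is the sign of the chosen action, then
$$\mathrm{gap}_2=\frac{H-2}{2L}\big(|g_{\xi_x}(u)|-s\,g_{\xi_x}(u)\big).$$

A Rademacher sum $X$ with variance $\sigma^2$ has $\mathbb EX^4\le3\sigma^4$, so $\mathbb E|X|\ge\sigma/\sqrt3$ by Hölder's inequality. Discarding an event of probability at most $0.1$ removes at most $\sigma\sqrt{0.1}$. Since $(u,x)$ is independent of $(\xi,\mathcal E)$, Lemma D.1 gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}|g_{\xi_x}(u)|\big]\ge q^{(m-1)/2}/6.$$
On the other hand, $g_a$ is linear in $a$. By Lemma D.1 and (11),
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,s\,g_{\xi_x}(u)\big]\le\big(\mathbb E\,g_{\bar\xi_x}(u)^2\big)^{1/2}\le C\sqrt{\frac{B+1}{Sq}} .$$

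Take the smallest $q\ge m+2$ for which the last expression is at most $q^{(m-1)/2}/12$. Then $q^m\le C\max\{1,B/S\}$, so all the states fit when $B\le cS^2$ and $S\ge C$. We conclude that
$$\mathbb E[\mathbf 1_{\mathcal E}\,\mathrm{gap}_2]\ge cHq^{-(m+3)/2}\ge cH\min\{1,(S/B)^\alpha\}.\qquad∎$$

### D.3 Proof of Corollary 3

For the upper bound, apply Theorem 1 with $n=\lfloor B/(S\,\mathrm{polylog}(SK))\rfloor$. If this is zero, the trivial bound $HK$ suffices. If $B\ge S^2\mathrm{polylog}(SK)$, take $n=K$.

Theorem 2(b) gives the lower bound $cK(S/B)^\alpha$. The term $\sqrt{SK}$ follows from the standard single-objective argument, which we recall.

Use $S-3$ decision states, a rewarding absorbing state, and the sink. At $x$, one action reaches the rewarding state with probability $\frac12+\xi_x\kappa$, and the others reach it with probability $\frac12$. Flipping $\xi_x$ changes the law of the interaction by KL divergence at most $CK\kappa^2/S$.

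Take $\kappa=c\sqrt{S/K}$. By Pinsker's inequality, the agent errs with probability at least $1/4$ in each episode. Its expected regret is therefore at least $K\kappa/4\ge c\sqrt{SK}$. ∎
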